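# Bound on correlation energy in neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational wavefunctions are judged by their energy, but the known limits on neural quantum states (NQS) mostly concern entanglement and related quantities. We bound the energy directly. For a transverse-field Ising model on any bounded-degree graph of $n$ spins, a feed-forward NQS with $k$ piecewise-linear neurons improves on mean-field theory by at most $Ck\log(2+n/k)$. The weights, the depth and the phase of the wavefunction are unrestricted, and the bound is optimal up to the logarithm. We then determine how many neurons are needed to reach the ground-state energy density to a small fixed accuracy on a hypercubic lattice. The answer is $\Theta(n)$ for ReLU, and $n^{1/2+o(1)}$ for standard smooth activations with weights up to $\exp(\mathrm{poly}\,n)$. We also prove a linear lower bound for the Heisenberg chain and, for Lipschitz networks, an energy bound for every two-body Hamiltonian of bounded degree.

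***Introduction.*** Neural quantum states [1] are improved by adding neurons. A basic question is therefore how much energy a given number of neurons can gain.

Paul [2] identified the number $k$ of scalar nonlinearities as a resource. For analytic networks with bounded pre-activations, that work bounds the entanglement entropy of every subregion by $O(k\log n)$. It infers that area-law states on a $d$-dimensional lattice of side $L$ need $k\gtrsim L^{d-1}/\log L$. It also asks whether ReLU networks obey a similar bound, whether quantities other than entanglement are constrained, and whether $O(1)$ neurons might capture critical states.

Later work bounds depth through Walsh spectra [3,4], bounds the memory of autoregressive networks at a cut [5,6], and computes the entangling power of polynomial decoders [7]. An earlier obstruction for restricted Boltzmann machines (RBMs) rests on a complexity assumption [8]. None of these results bounds the variational energy of a deep network with unrestricted weights.

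Entanglement cannot supply such a bound. The log-amplitude

$$F(\mathbf s)=-M\Big|\sum_j 2^j(s_{2j-1}-s_{2j})\Big| \tag{1}$$

uses a single ReLU, since $|t|=2\,\mathrm{ReLU}(t)-t$. As $M\to\infty$ it describes $n/2$ Bell pairs, so even and odd sites are maximally entangled. A related encoding appears in [7].

In this Letter we show that the energy is constrained nonetheless. For transverse-field models, a ReLU network with $o(n)$ neurons has an energy density no lower than that of the best product state. Such a network therefore misses the ground state in every dimension, whether that state is gapped or critical.

The closest results in circuit complexity are linear lower bounds for ReLU networks that compute inner product or disjointness [9]. There the function to be computed is prescribed. A variational state chooses both its function and the distribution $|\Psi|^2$ on which it is tested, and Eq. (1) shows that this distribution can occupy an exponentially small set. Our proof works for every such choice.

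***Setup.*** A network is a directed acyclic graph with inputs $\mathbf s\in\{\pm1\}^n$ and $k\ge1$ neurons. Each neuron applies a scalar activation to a real affine combination of spins and earlier neurons. The output $F$ is an affine combination of spins and neurons, and

$$|\Psi(\mathbf s)|\propto e^{F(\mathbf s)}. \tag{2}$$

The phase of $\Psi$ is arbitrary and costs no neurons.

The depth $D$ is the largest number of neurons on a path. As observed in [2], $F(\mathbf s)=\mathcal G(W\mathbf s)$ for a $\mu\times n$ matrix $W$ with $1\le\mu\le k+1$. The rows of $W$ span the weight vectors acting directly on the spins, and $\mathcal G$ is a network with the same neurons.

On a graph with $n\ge2$ sites and maximum degree $\Delta$, let

$$H=-\sum_{\langle ij\rangle}J_{ij}Z_iZ_j-\sum_i h_iZ_i-g\sum_iX_i,\qquad |J_{ij}|,|h_i|\le J,\quad g>0. \tag{3}$$

Frustration and disorder are allowed. Let $E_0$ be the ground energy and $E_{\rm MF}$ the least energy of a product state. The *correlation energy* recovered by a normalized state is

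$$\Gamma(\Psi)=E_{\rm MF}-\langle\Psi|H|\Psi\rangle .$$

Logarithms are natural. Constants $C,c>0$ depend only on $\Delta,J,g$ and on parameters declared fixed.

***Energy bound.*** Our main result is the following.

**Theorem 1.** *(Energy bound)* Suppose each activation is piecewise linear with at most a fixed number $p$ of pieces. For the Hamiltonian (3), and for all weights, depths and phases,

$$\Gamma(\Psi)\le Ck\log(2+n/k). \tag{4}$$

Conversely, suppose no site is isolated and $|J_{ij}|=J>0$ on every edge. Then for each $k\le n$, some network with at most $k$ ReLUs has $\Gamma\ge ck$.

Complete proofs are in the Supplemental Material. Here is the idea. Color the graph so that neighbors differ, and sample $\mathbf s$ from $|\Psi|^2$. Suppose a hidden variable makes the color classes conditionally independent. We show that $\Gamma$ is at most a constant times the information this variable adds *for an observer who already knows all but one class*. In the limit of Eq. (1), the variable may record the whole configuration and still add nothing. This is why its volume-law entanglement gains no energy.

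To construct the variable, we cut each linear region of the network into product sets, using a binary search adapted to $|\Psi|^2$. A search of length $T$ tells the observer only about $\log T$. There are $O(k)$ searches, of total expected length $O(n+k)$. Concavity of the logarithm then gives Eq. (4).

Smooth neurons can multiply, and they need a different argument. We call ReLU, tanh, the logistic function, softplus, $\log\cosh$, SiLU and GELU the *standard* activations.

**Theorem 2.** *(Smooth activations)* Suppose that either

* (a) the activations are piecewise polynomial with fixed degree and number of pieces, and the weights are arbitrary; or
* (b) the activations are standard, and the weights have magnitude at most $\exp(n^{c_1})$ for a fixed $c_1$.

Then, for the Hamiltonian (3),

$$\Gamma(\Psi)\le Cn^{2/3}\big[\mu\,\min(k,D^2)\log(nk)\big]^{1/3}. \tag{5}$$

At fixed depth and polynomial size, an extensive correlation energy thus requires $\mu=\Omega(n/\log n)$. Wide later layers cannot make up for a narrow first layer.

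***Neuron cost of a ground state.*** Both theorems give the correct exponent for the size of the network.

**Theorem 3.** *(Neuron cost)* Take Eq. (3) on the periodic lattice $\mathbb Z_L^d$, with $n=L^d$, fixed $d$, a fixed nonzero uniform coupling and fixed uniform fields. Let $k_\varepsilon(n)$ be the least number of neurons that achieves $\langle H\rangle\le E_0+\varepsilon n$. For every sufficiently small fixed $\varepsilon>0$:

| Activation | Weights | $k_\varepsilon(n)$ |
|---|---|---|
| ReLU | arbitrary | $\Theta(n)$ |
| $x^2$ | arbitrary | $n^{1/2+o(1)}$ |
| any smooth standard activation | at most $\exp(n^{c_1})$, with $c_1\ge4$ fixed | $n^{1/2+o(1)}$ |
| $\sin$ | arbitrary | at most $2$ |

The sublinear networks pack many spins into one number and multiply. Li, Reichman, Williams and Wu use this device to compute inner product with sigmoid gates [10]. We extend it to many-spin terms using Behrend's sets [11]. These networks need large depth and extreme precision, and we do not propose them for computation. The last row is a known universality phenomenon (see [12]). It shows that some hypothesis on the activation is necessary.

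***Other Hamiltonians.*** When $H$ flips two spins at once, the mean-field energy is no longer a barrier. Replace the differences in Eq. (1) by sums and choose the phases to form singlets. On the Heisenberg chain this gives energy $-3/2$ per site, against the mean-field value $-1$. A different barrier remains.

**Theorem 4.** *(Heisenberg chain)* Let $H=\sum_i(X_iX_{i+1}+Y_iY_{i+1}+Z_iZ_{i+1})$ on a ring of even length $n\ge4$. Every NQS as in Theorem 1 satisfies

$$\langle H\rangle\ge-\sqrt3\,n-C\sqrt{nk\log(2+n/k)}.$$

The exact energy per site tends to $1-4\log2\approx-1.773$ [13], which is below $-\sqrt3\approx-1.732$. This chain therefore also requires $\Omega(n)$ ReLUs.

If the sensitivity of the network is bounded, the mean-field barrier holds for all two-body interactions.

**Theorem 5.** *(General two-body Hamiltonians)* Let $H$ be a sum of arbitrary site and edge terms of norm at most $J$, on a graph of maximum degree $\Delta$. Every pure state satisfies

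$$\Gamma\le C\sqrt{n\max_AS_A},$$

where $S_A$ is the entanglement entropy of the set of spins $A$.

Suppose moreover that $\Psi\propto\exp\mathcal G(W\mathbf s)$, where $|W_{ji}|\le\Lambda$, $\Lambda\ge1$, and $\mathcal G:\mathbb R^\mu\to\mathbb C$ is $\Lambda$-Lipschitz in the maximum norm. Then

$$\Gamma\le C\sqrt{n\mu\log(n\Lambda)}.$$

The first inequality adapts the measurement method of Brandão and Harrow [14]. It converts the entanglement bound of [2] into $\Gamma=O(\sqrt{nk\log n})$. An RBM with $k$ hidden units is a sum of $2^k$ product vectors, so it obeys $\Gamma\le C\sqrt{nk}$ for arbitrary complex weights.

***Outlook.*** For the critical Ising and Heisenberg chains, a bounded number of ReLUs misses even the energy density, although such a network can have ample entanglement. The same holds for the analytic networks of [2]. Our lower bounds also apply to approximation at small constant infidelity $\delta$, because $\langle H\rangle-E_0\le2\delta\|H\|$.

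Three questions remain open. We do not know whether the logarithm in Eq. (4) can be removed. For Heisenberg models in $d\ge2$ we have only Theorem 5, and no bound for deep networks with unrestricted weights. Finally, our methods do not give the rate at which the error decays once $k/n$ is large.

---

# Supplemental Material

## S1. Overview

**Mean-field lemma.** In §S2 we bound $\Gamma$ by an information cost.

**Box decomposition lemma.** In §S3 we bound that cost for piecewise-linear networks.

**Proofs of the energy bounds.** Theorems 1 and 4 are proved in §S4, and Theorem 2 in §S5.

**Neuron cost and general Hamiltonians.** Theorem 3 is proved in §S6, and Theorem 5 in §S7.

**Other lemmas.** Three classical tools are collected in §S8.

Throughout, $\mathbf s$ has law $\nu=|\Psi|^2$, and $\mathbf s^i$ is $\mathbf s$ with spin $i$ flipped. We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. We use Pinsker's inequality in the form $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.

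For $\mathbf m\in[-1,1]^n$ put

$$V(\mathbf m)=-\sum_{\langle ij\rangle}J_{ij}m_im_j-\sum_ih_im_i,\qquad \mathcal E(\mathbf m)=V(\mathbf m)-g\sum_i\sqrt{1-m_i^2}.$$

The number $\mathcal E(\mathbf m)$ is the energy of a product state, so $\mathcal E(\mathbf m)\ge E_{\rm MF}$.

Let $u_i$ be the conditional mean of $s_i$ given all other spins. For any phases,

$$\langle X_i\rangle\le\sum_{\mathbf s}\sqrt{\nu(\mathbf s)\nu(\mathbf s^i)}=\mathbb E\sqrt{1-u_i^2}.$$

Hence the Hamiltonian (3) satisfies

$$\langle H\rangle\ge\mathbb E\,V(\mathbf s)-g\sum_i\mathbb E\sqrt{1-u_i^2}. \tag{S1}$$

## S2. Mean-field lemma

Let $A_1,\dots,A_q$ partition the sites, and let $\bar A_a$ be the complement of $A_a$. A finite-valued random variable $\Pi$ *separates* the partition if $\mathbf s_{A_1},\dots,\mathbf s_{A_q}$ are independent given $\Pi$. Its cost is

$$\mathcal I(\Pi)=\sum_{a=1}^q\mathsf I(\Pi;\mathbf s_{A_a}\mid\mathbf s_{\bar A_a}).$$

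For $q=2$ this is the internal information cost of communication complexity [15].

**Lemma 1.** *(Mean-field lemma)* Put $b=(\Delta+1)J$ and $\kappa=(g^2+b^2)^{3/2}/g^2$. If $\Pi$ separates the classes of a proper coloring of the graph, then $\Gamma(\Psi)\le\kappa\,\mathcal I(\Pi)$.

*Proof.* **Step 1.** We first remove the singularities of the square root. Define

$$\phi(m)=\min_{|x|\le b}\big(\sqrt{g^2+x^2}-xm\big).$$

This equals $g\sqrt{1-m^2}$ for $|m|\le b/\sqrt{g^2+b^2}$, and it continues along the tangent lines outside that interval. Thus $\phi$ is concave, $\phi(m)\ge g\sqrt{1-m^2}$, and $\phi'$ is $\kappa$-Lipschitz.

We claim that for all $\mathbf m\in[-1,1]^n$,

$$V(\mathbf m)-\sum_i\phi(m_i)\ge E_{\rm MF}. \tag{S2}$$

As a function of one coordinate, $V=-xm_i+\text{const}$ with $|x|\le b$. For $m_i^*=x/\sqrt{g^2+x^2}$,

$$xm_i+\phi(m_i)\le\sqrt{g^2+x^2}=xm_i^*+g\sqrt{1-m_i^{*2}}.$$

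We may therefore replace $m_i$ by $m_i^*$, and $\phi(m_i)$ by $g\sqrt{1-m_i^{*2}}$, without increasing the left side of (S2). Doing this at each site in turn ends at a value of $\mathcal E$, which proves the claim.

**Step 2.** Order each class. For $i\in A_a$, let $\mathbf s_{<i}$ be the earlier spins of $A_a$. Define

$$\bar m_i=\mathbb E[s_i\mid\mathbf s_{\bar A_a},\mathbf s_{<i}],\qquad m_i=\mathbb E[s_i\mid\Pi,\mathbf s_{\bar A_a},\mathbf s_{<i}]=\mathbb E[s_i\mid\Pi,\mathbf s_{<i}].$$

The last equality holds because $\Pi$ separates the classes. In particular, $m_i$ depends only on $\Pi$ and $\mathbf s_{A_a}$.

The two ends of an edge lie in different classes, so

$$\mathbb E[s_is_j|\Pi]=\mathbb E[s_i|\Pi]\,\mathbb E[s_j|\Pi]=\mathbb E[m_i|\Pi]\,\mathbb E[m_j|\Pi]=\mathbb E[m_im_j|\Pi]. \tag{S3}$$

Also $\mathbb Es_i=\mathbb Em_i$. Therefore $\mathbb EV(\mathbf s)=\mathbb EV(\mathbf m)$.

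**Step 3.** The variable $\bar m_i$ is the conditional mean of both $u_i$ and $m_i$ given $(\mathbf s_{\bar A_a},\mathbf s_{<i})$. Jensen's inequality, followed by a Taylor expansion about $\bar m_i$, gives

$$g\,\mathbb E\sqrt{1-u_i^2}\le\mathbb E\phi(u_i)\le\mathbb E\phi(\bar m_i)\le\mathbb E\phi(m_i)+\tfrac\kappa2\,\mathbb E(m_i-\bar m_i)^2 .$$

By Pinsker's inequality,

$$\tfrac12\mathbb E(m_i-\bar m_i)^2\le\mathsf I(\Pi;s_i\mid\mathbf s_{\bar A_a},\mathbf s_{<i}).$$

By the chain rule, the right sides sum over $i$ to $\mathcal I(\Pi)$. Substituting into (S1) and applying (S2) gives $\langle H\rangle\ge E_{\rm MF}-\kappa\,\mathcal I(\Pi)$. ∎

## S3. Box decomposition lemma

We now construct a separating variable of small cost. The construction is related to Braverman's observation that equality can be tested at bounded information cost [15], and to the dyadic decompositions of Li and El Gamal [16].

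**Lemma 2.** *(One comparison)* Let $U,U'$ be real random variables with finitely many values. There are disjoint cells, each a product of two intervals, that cover the support of $(U,U')$ and on each of which the sign of $u-u'$ is constant. The cell $\Pi$ containing $(U,U')$ satisfies

$$\mathsf H(\Pi|U),\ \mathsf H(\Pi|U')\le\log\!\Big[3e\Big(1+\frac{\mathsf H(\Pi)}{\log2}\Big)\Big].$$

*Proof.* Start from $I=\mathbb R$. Given a square $I\times I$ of positive probability, let $z$ be a median of $U$ conditioned on that square. Split $I$ into $I_-$, $\{z\}$ and $I_+$, the parts below, at and above $z$.

This divides the square into nine products. Recurse on $I_-\times I_-$ and $I_+\times I_+$, and declare the other seven to be cells. Discard all sets of probability zero. The sign of $u-u'$ is constant on each cell. Each recursion at least halves the probability, so the process terminates.

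Let $T\ge1$ be the level at which the cell $\Pi$ was created. A cell at level $T$ has probability at most $2^{1-T}$. Hence $\mathsf H(\Pi)\ge(\mathbb ET-1)\log2$.

Given $T$ and either one of $U,U'$, at most three cells are possible. Both conditional entropies are therefore at most $\mathsf H(T)+\log3$. Finally, $\mathsf H(T)\le\log(e\,\mathbb ET)$, because the geometric law maximizes entropy at a given mean. ∎

Call a set of spin configurations a *$k$-slab set* if it has the form $\{\mathbf s:\mathbf w_j\cdot\mathbf s\in I_j,\ j=1,\dots,k\}$ for intervals $I_j$. Put

$$\lambda=2k\log\big[3e(1+n/2k)\big].$$

**Lemma 3.** *(Splitting)* Let $(\xi,\eta)$ be a random configuration of at most $n$ spins, divided into two groups, with values in a $k$-slab set $K$. There are disjoint product sets $R\times R'\subseteq K$ covering its support, with each $R'$ a $k$-slab set. The set $\Pi$ containing $(\xi,\eta)$ satisfies $\mathsf H(\Pi|\xi),\mathsf H(\Pi|\eta)\le\lambda$.

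*Proof.* There are finitely many configurations, so we may define $K$ by closed inequalities $l_j\le\alpha_j(\xi)+\beta_j(\eta)\le r_j$ with $\alpha_j,\beta_j$ linear. Each of these $2k$ inequalities compares $U=\alpha_j(\xi)$ with either $U'=l_j-\beta_j(\eta)$ or $U'=r_j-\beta_j(\eta)$.

Apply Lemma 2 to the comparisons in succession, each time under the law conditioned on the earlier outcomes. Call the outcomes $\Pi_1,\dots,\Pi_{2k}$.

An outcome sequence of positive probability confines each $\alpha_j(\xi)$ and each $\beta_j(\eta)$ to an interval. It therefore defines a product set $R\times R'$, where $R'$ is a $k$-slab set. Two different sequences give disjoint sets, because their cells are disjoint at the first step where they differ. Every comparison has constant sign on $R\times R'$, and this set meets $K$. Hence it lies inside $K$.

Write $\Pi=(\Pi_1,\dots,\Pi_{2k})$. The chain rule, Lemma 2 and concavity give

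$$\mathsf H(\Pi|\xi)\le\sum_{t=1}^{2k}\log\!\Big[3e\Big(1+\frac{\mathsf H(\Pi_t|\Pi_{<t})}{\log2}\Big)\Big]\le2k\log\!\Big[3e\Big(1+\frac{\mathsf H(\Pi)}{2k\log2}\Big)\Big].$$

Since $\Pi$ is a function of at most $n$ spins, $\mathsf H(\Pi)\le n\log2$. The bound given $\eta$ is proved in the same way. ∎

**Lemma 4.** *(Box decomposition)* Consider a network of $k$ piecewise-linear neurons with at most $p$ pieces each. Fix any law $\nu$ and any partition $A_1,\dots,A_q$. There are disjoint boxes $R_1\times\dots\times R_q$, with $R_a\subseteq\{\pm1\}^{A_a}$, that cover the support of $\nu$ and on each of which every neuron uses a single piece. The box $\Pi$ containing $\mathbf s$ satisfies

$$\mathsf H(\Pi\mid\mathbf s_{\bar A_a})\le k\log p+(q-1)\lambda\qquad\text{for every }a.$$

*Proof.* Let $\Pi^{(0)}$ record the piece used by each neuron. It takes at most $p^k$ values.

Fix one value, and replace each activation by the recorded affine piece. Every pre-activation becomes an affine function of $\mathbf s$. By induction along the graph, the value occurs exactly when these $k$ functions lie in the recorded intervals. So each level set of $\Pi^{(0)}$ is a $k$-slab set.

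Now perform stages $j=1,\dots,q-1$. Before stage $j$, the outcomes confine $\mathbf s$ to a set $R_1\times\dots\times R_{j-1}\times K$, where $K$ is a $k$-slab set on the remaining classes. Apply Lemma 3 under the conditional law, with $\xi=\mathbf s_{A_j}$ and $\eta=\mathbf s_{A_{j+1}\cup\dots\cup A_q}$. The last stage leaves a box.

The configuration $\mathbf s_{\bar A_a}$ contains $\xi$ when $j\ne a$, and it contains $\eta$ when $j=a$. Each stage therefore adds at most $\lambda$ to the conditional entropy. ∎

## S4. Proof of energy bound for piecewise-linear NQS

*Proof of Theorem 1.* **Upper bound.** Take a proper coloring with $q=\Delta+1$ colors and apply Lemma 4. On each box $F$ is affine, so the restriction of $\nu\propto e^{2F}$ to the box factorizes over the classes. Thus $\Pi$ separates the coloring, and

$$\mathcal I(\Pi)\le q\big[k\log p+(q-1)\lambda\big]\le Ck\log(2+n/k). \tag{S4}$$

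Lemma 1 now gives Eq. (4).

**Lower bound.** Take an optimal product state. Each spin is in the ground state $|0_i\rangle$ of an operator $-xZ_i-gX_i$ with $|x|\le b$. Its amplitudes can be taken positive, and its magnetization obeys $1-m_i^2\ge g^2/(g^2+b^2)$. Let $|1_i\rangle$ be the orthogonal state.

The graph has at least $n/2$ edges. A greedy choice gives at least $n/(4\Delta^2)$ disjoint edges, no two of which are joined by another edge. Keep $\min(k,\lceil n/(4\Delta^2)\rceil)$ of them, and freeze all other spins. The energy is then a constant plus a sum of independent two-spin Hamiltonians $H_{ij}$, each of norm at most $J+2b+2g$. Moreover,

$$|\langle1_i1_j|H_{ij}|0_i0_j\rangle|=J\sqrt{(1-m_i^2)(1-m_j^2)}\ge\frac{Jg^2}{g^2+b^2}.$$

Diagonalizing on the span of these two vectors shows that the ground energy of $H_{ij}$ lies below its mean-field value by at least a positive constant.

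Put each chosen pair in the ground state of $H_{ij}$, which is positive by the Perron–Frobenius theorem. Its logarithm is an affine function plus a multiple of

$$s_is_j=2\,\mathrm{ReLU}(s_i+s_j)-s_i-s_j-1.$$

One neuron per pair suffices, so $\Gamma\ge ck$. ∎

**Remark.** Equation (4) also holds if the network outputs the amplitude itself, $\Psi\propto F_1+iF_2$, as in [2]. Add two neurons that record the signs of $F_1$ and $F_2$. On each box, either output is a sum $\sum_af_a(\mathbf s_{A_a})$ of constant sign. Shifting the $f_a$ by constants that add to zero gives all of them that sign. Then $|\Psi|^2$ is a sum of $2q^2$ nonnegative products on the box. Appending the index of the product to $\Pi$ gives a separating variable, at an extra cost of at most $q\log(2q^2)$.

*Proof of Theorem 4.* Let $\gamma=(1+\sqrt3)/2$. Write $H=H_1+H_2$, where

$$H_1=\sum_{j=1}^{n/2}\big[X_{2j-1}X_{2j}+Y_{2j-1}Y_{2j}+(1-\gamma)Z_{2j-1}Z_{2j}+\gamma Z_{2j}Z_{2j+1}\big]$$

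and $H_2$ is its translate by one site.

Color the dimers $(2j-1,2j)$ with three colors so that adjacent dimers differ. Lemma 4 gives a separating variable $\Pi$ for this partition, with cost $\mathcal I$ bounded as in (S4).

Let $\bar\pi_j$ be the law of dimer $j$ given the other classes and the earlier dimers of its own class. Let $\pi_j$ be its law when $\Pi$ is given as well. As in Lemma 1, $\pi_j$ depends only on $\Pi$ and its own class, and

$$\sum_j\mathbb E\,\mathrm{KL}(\pi_j\|\bar\pi_j)=\mathcal I.$$

Put $f(\pi)=\sqrt{\pi(+-)\,\pi(-+)}$. This function is concave, so the argument for (S1) and Jensen's inequality give

$$\langle X_{2j-1}X_{2j}+Y_{2j-1}Y_{2j}\rangle\ge-4\,\mathbb Ef(\bar\pi_j).$$

Also $|f(\pi)-f(\bar\pi)|\le\sqrt2\,\|\sqrt\pi-\sqrt{\bar\pi}\|_2\le\sqrt{2\,\mathrm{KL}(\pi\|\bar\pi)}$. By Cauchy–Schwarz, replacing every $\bar\pi_j$ by $\pi_j$ costs at most $4\sqrt{n\mathcal I}$ in total.

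Let $m_{2j-1},m_{2j}$ be the means of the two spins under $\pi_j$. As in (S3),

$$\langle Z_{2j}Z_{2j+1}\rangle=\mathbb E[m_{2j}m_{2j+1}]\ge-\tfrac12\mathbb E[m_{2j}^2+m_{2j+1}^2].$$

It remains to bound the contribution of one dimer. Write

$$\pi_j(\pm\mp)=\frac{w(1\pm x)}2,\qquad\pi_j(\pm\pm)=\frac{(1-w)(1\pm x')}2,\qquad y=\sqrt{1-x^2}.$$

Then $4f(\pi_j)=2wy$, the mean of $s_{2j-1}s_{2j}$ is $1-2w$, and

$$\tfrac12(m_{2j-1}^2+m_{2j}^2)=w^2x^2+(1-w)^2x'^2\le wx^2+1-w.$$

The contribution is therefore at least

$$w(\gamma y^2-2y-1)+(1-w)(1-2\gamma)\ge-w(1+1/\gamma)+(1-w)(1-2\gamma)=-\sqrt3 .$$

Hence $\langle H_1\rangle\ge-\sqrt3\,n/2-4\sqrt{n\mathcal I}$. The same argument applies to $H_2$. ∎

## S5. Proof of energy bound for smooth NQS

Here we use a short description of all the single-flip amplitude ratios. This follows the low-complexity approach to classical mean-field theory [17], combined with conditioning on a few spins [18]. One difference is that our description determines $u_i$ only when $s_i$ is also given.

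**Lemma 5.** Suppose $\Theta=\Theta(\mathbf s)$ takes at most $e^{Q}$ values, with $Q\ge1$. Suppose there are functions $v_i$, with $|v_i|\le1$, such that $|u_i-v_i(\Theta,s_i)|\le\delta$ everywhere. Then

$$\Gamma\le C(n^{2/3}Q^{1/3}+n\delta).$$

*Proof.* **Step 1.** We may assume the graph has an edge. For any edges $e_1,\dots,e_\tau$, the chain rule gives

$$\sum_{t=1}^\tau\mathsf I(\Theta;\mathbf s_{e_t}\mid\mathbf s_{e_1},\dots,\mathbf s_{e_{t-1}})\le Q.$$

Average over independent uniformly random edges. It follows that there is a set $P$ of at most $2\tau$ sites for which $I_e:=\mathsf I(\Theta;\mathbf s_e\mid\mathbf s_P)$ has average at most $Q/\tau$ over the edges $e$.

Define $m_i=\mathbb E[u_i\mid s_i,\mathbf s_P]$. Then $\mathbb Em_i=\mathbb Es_i$, and $\mathbb E\sqrt{1-u_i^2}\le\mathbb E\sqrt{1-m_i^2}$ by Jensen's inequality.

**Step 2.** Fix an edge $e=\langle ij\rangle$ disjoint from $P$, and put $\epsilon_e=\delta+\sqrt{2I_e}$. Let

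$$\tilde m_i=\sum_\theta\Pr(\Theta=\theta\mid\mathbf s_P)\,v_i(\theta,s_i).$$

For any function $f(\mathbf s_e,\mathbf s_P)$ with $|f|\le1$, Pinsker's inequality gives $|\mathbb E[(u_i-\tilde m_i)f]|\le\epsilon_e$.

The function $\operatorname{sgn}(m_i-\tilde m_i)$ depends only on $(s_i,\mathbf s_P)$. Taking it as $f$ gives $\mathbb E|m_i-\tilde m_i|\le\epsilon_e$. Therefore every such $f$ satisfies

$$|\mathbb E[(u_i-m_i)f]|\le2\epsilon_e, \tag{S5}$$

and the same holds with $j$ in place of $i$.

We have $\mathbb E[s_is_j]=\mathbb E[u_is_j]$. Since $m_i$ does not depend on $s_j$, we also have $\mathbb E[m_is_j]=\mathbb E[m_iu_j]$. Apply (S5) at $i$ with $f=s_j$, and at $j$ with $f=m_i$. This gives

$$|\mathbb E[s_is_j]-\mathbb E[m_im_j]|\le4\epsilon_e.$$

**Step 3.** At most $2\tau\Delta$ edges meet $P$, and each contributes an error of at most $2J$. By (S1) and Cauchy–Schwarz,

$$\langle H\rangle\ge\mathbb E\,\mathcal E(\mathbf m)-C\big(\tau+n\delta+n\sqrt{Q/\tau}\big).$$

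Choose $\tau=\lceil n^{2/3}Q^{1/3}\rceil$. ∎

*Proof of Theorem 2.* **Step 1.** In case (b), use Lemma 7 to replace each activation by a piecewise polynomial within $2^{-\beta}$ of it. Let $\Lambda=\exp(n^{c_1})$. Standard activations are 2-Lipschitz, so induction along the graph bounds the change in the output by $2^{-\beta}(3k\Lambda)^{k+1}$. Some $\beta=\mathrm{poly}(n,k)$ makes this at most $1/n$.

In both cases we now have a network $\mathcal G$ on $\mathbb R^\mu$ with $|F(\mathbf s)-\mathcal G(W\mathbf s)|\le1/n$. Its activations have at most $p$ pieces of degree at most $p$, where $p\ge2$ and $\log p\le C\log(nk)$.

**Step 2.** Let $W_i$ be the $i$th column of $W$. For $\mathbf t\in\mathbb R^\mu$ put

$$d_{i,\pm}(\mathbf t)=\mathcal G(\mathbf t)-\mathcal G(\mathbf t\mp2W_i).$$

Let $\theta(\mathbf t)$ be the list of the $2n$ integers $\lfloor n\tanh d_{i,\pm}(\mathbf t)\rfloor$, and set $\Theta=\theta(W\mathbf s)$. By Eq. (2),

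$$u_i=s_i\tanh\big(F(\mathbf s)-F(\mathbf s^i)\big).$$

So Lemma 5 applies with $v_i=s_i\lfloor n\tanh d_{i,s_i}\rfloor/n$ and $\delta=3/n$.

**Step 3.** We count the values of $\theta$ in two ways, following the VC-dimension arguments of [19,20]. The list involves $2n+1$ shifted copies of $\mathcal G$.

For the first count, consider all assignments of pieces at once. Given the pieces of the earlier neurons in its copy, each pre-activation is a polynomial in $\mathbf t$ of degree at most $p^k$. Subtracting breakpoints gives at most $3nkp^{k+1}$ polynomials, whose signs determine every piece used.

The differences $d_{i,\pm}-\operatorname{artanh}(j/n)$, with $|j|<n$, contribute at most $4n^2p^{2k}$ more polynomials. All these signs together determine $\theta$. By Lemma 6 we may take $Q=C\mu k\log(np)$.

For the second count, group the neurons into $D$ layers according to the longest path ending at each. Fix the pieces used in the earlier layers of all copies. The pieces in the next layer are then determined by the signs of at most $3nkp$ polynomials of degree at most $p^D$. After the last layer, $4n^2$ further signs determine $\theta$. Applying Lemma 6 a total of $D+1$ times shows that we may take $Q=C\mu D^2\log(nkp)$.

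Lemma 5 with the smaller value of $Q$ gives Eq. (5). ∎

## S6. Proof of neuron cost

*Proof of Theorem 3.* **Lower bounds.** The second part of Theorem 1, with $k=n$, gives $E_{\rm MF}-E_0\ge c_0n$. Its proof needs only that the couplings are bounded away from zero, so it applies for any fixed fields.

For $\varepsilon<c_0$, the target energy requires $\Gamma\ge(c_0-\varepsilon)n$. For ReLU networks, Eq. (4) gives $k=\Omega(n)$, because $x\log(2+1/x)\to0$ as $x\to0$. For the next two rows, Eq. (5) and $\mu\le k+1$ give $k=\Omega(\sqrt{n/\log n})$.

**Trial state.** Place $\lfloor L/\ell\rfloor^d$ disjoint cubes of side $\ell$ in the lattice. Let $H'$ consist of the terms of $H$ inside the cubes. Then $\|H-H'\|\le Cn(1/\ell+\ell/L)$.

Put each cube in its positive ground state, and each leftover spin in $|+\rangle$. This is a ground state of $H'$, so its energy under $H$ is at most $E_0+2\|H-H'\|$. Fix $\ell$ so that this is at most $E_0+\varepsilon n/2$ for large $L$.

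Write $x_i=(1+s_i)/2$. The log-amplitude of the trial state has the form

$$F_*=\sum_{T\subseteq\{1,\dots,\ell\}^d}c_TN_T,\qquad N_T=\sum_{\text{cubes}}\ \prod_{i\in T}x_i,$$

with coefficients $c_T$ independent of $n$. A uniform error $o(1)$ in $F_*$ changes the energy by $o(n)$. It therefore suffices to compute each $N_T$ to accuracy $o(1)$. Terms with $|T|\le1$ are affine, so fix $T$ with $r=|T|\ge2$.

**ReLU.** The identity $\prod_{i\in T}x_i=\mathrm{ReLU}(\sum_{i\in T}x_i-r+1)$ gives an exact network with $O(n)$ neurons.

**Squares.** Let $m=\lceil\sqrt n\rceil$. Arrange the cubes in at most $m$ groups of $m$, padding with zeros. Let $x_{\alpha,j,l}$ be the $l$th variable of $T$ in cube $j$ of group $\alpha$.

Take integers $a_1,\dots,a_m<R=m^{1+o(1)}$ from Lemma 8, and let $B=n^{r+2}$. Define

$$P=\sum_\alpha\Big(\prod_{l=1}^{r-1}\sum_jB^{a_j}x_{\alpha,j,l}\Big)\Big(\sum_jB^{-(r-1)a_j}x_{\alpha,j,r}\Big).$$

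Since $4xy=(x+y)^2-(x-y)^2$, this takes $O(\sqrt n)$ squaring neurons.

Expand $P=\sum_{t\in\mathbb Z}P_tB^t$ by collecting exponents. The $P_t$ are nonnegative integers with sum at most $n^{r+1}$. By Lemma 8, exponent zero arises only when all $r$ factors come from the same cube. Hence $P_0=N_T$.

It follows that $P/B$ is an integer plus $(N_T+\zeta)/B$, with $0\le\zeta\le1/n$. Setting $z=2\pi P/B-\pi/2$, we obtain

$$\frac B{2\pi}\cos z=\frac B{2\pi}\sin\frac{2\pi(N_T+\zeta)}B=N_T+O(1/n).$$

To compute $\cos z$, choose $\tau$ with $2^\tau\ge\max_{\mathbf s}|z|$. Start from $y_0=1-(2^{-\tau}z)^2/2$ and apply $y\mapsto2y^2-1$ a total of $\tau$ times. This map preserves $[-1,1]$, is 4-Lipschitz there, and doubles the angle of a cosine. Therefore

$$|y_\tau-\cos z|\le4^\tau(2^{-\tau}z)^4/24=4^{-\tau}z^4/24.$$

Since $|z|\le\exp O(R\log n)$, some $\tau=O(R\log n)$ makes this at most $1/(nB)$. The total number of neurons is $n^{1/2+o(1)}$. For large $n$, all weights and intermediate values have magnitude at most $e^n$.

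**Smooth standard activations.** Choose $x_0$ with $\sigma''(x_0)\ne0$. The fourth derivative of $\sigma$ is bounded, so

$$\frac{\sigma(x_0+\rho z)+\sigma(x_0-\rho z)-2\sigma(x_0)}{\rho^2\sigma''(x_0)}=z^2+O(\rho^2z^4).$$

Replace each square by this pair of neurons. The network has fewer than $n$ layers. As long as the errors in the pre-activations stay below one, each layer amplifies them by at most $e^{O(n)}$. The choice $\rho=e^{-n^3}$ therefore gives output error $o(1)$, with weights at most $\exp(n^4)$.

**Sine.** The feature $t(\mathbf s)=1+\sum_i2^{i-1}x_i$ takes distinct positive integer values. The numbers $\sin t(\mathbf s)$ are linearly independent over $\mathbb Q$, because $e^{\mathrm i}$ is transcendental. By Kronecker's theorem, the vectors $(\omega\sin t(\mathbf s))_{\mathbf s}$ with $\omega\in\mathbb R$ are dense modulo $2\pi$. So for $M\ge\max|F_*|$, the two-neuron network $M\sin(\omega\sin t(\mathbf s))$ approximates $F_*$ arbitrarily well. ∎

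## S7. Proof of energy bound for general two-body Hamiltonians

*Proof of Theorem 5.* **Step 1.** Take a proper coloring $A_1,\dots,A_{\Delta+1}$, and order the sites class by class. Measure each spin along an independent, uniformly random coordinate axis. Record the outcome as a signed unit vector $\mathbf o_i\in\mathbb R^3$. For Pauli operators $\sigma_i^\alpha$ and $i\ne j$,

$$\langle\sigma_i^\alpha\rangle=3\,\mathbb Eo_i^\alpha,\qquad\langle\sigma_i^\alpha\sigma_j^\beta\rangle=9\,\mathbb E[o_i^\alpha o_j^\beta].$$

Let $\mathbf r_i=3\,\mathbb E[\mathbf o_i\mid\mathbf o_{<i}]$. This is the Bloch vector of spin $i$ conditioned on all earlier outcomes, so $|\mathbf r_i|\le1$. The vectors $\mathbf r_i$ define a random product state, possibly mixed. Its energy is always at least $E_{\rm MF}$, and on average it has the same one-spin expectations as $\Psi$.

For $i\in A_a$, put $I_i=\mathsf I(\mathbf o_i;\mathbf o_{A_{>a}}\mid\mathbf o_{<i})$. On an edge with $i<j$, the site $j$ lies in a later class, and $\mathbb E[r_i^\alpha r_j^\beta]=3\,\mathbb E[r_i^\alpha o_j^\beta]$. Pinsker's inequality then gives

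$$\big|\langle\sigma_i^\alpha\sigma_j^\beta\rangle-\mathbb E[r_i^\alpha r_j^\beta]\big|=9\,\big|\mathbb E\,\mathrm{Cov}(o_i^\alpha,o_j^\beta\mid\mathbf o_{<i})\big|\le9\sqrt{2I_i}.$$

By the chain rule, and because local measurements do not increase quantum mutual information,

$$\sum_{i\in A_a}I_i=\mathsf I(\mathbf o_{A_a};\mathbf o_{A_{>a}}\mid\mathbf o_{A_{<a}})\le\mathsf I(\mathbf o_{A_a};\mathbf o_{\bar A_a})\le2S_{A_a}.$$

Hence $\Gamma\le C\sum_i\sqrt{I_i}\le C\sqrt{n\max_AS_A}$.

**Step 2.** Round the entries of $W$ toward zero to multiples of $1/(\Lambda n^2)$, obtaining $\tilde W$. Every log-amplitude changes by at most $1/n$. The normalized state therefore moves by $O(1/n)$ in norm, and its energy changes by $O(1)$.

The rounded amplitudes depend on $\mathbf s_A$ only through $\sum_{i\in A}\tilde W_is_i$. This vector takes at most $(3n^3\Lambda^2)^\mu$ values, and that number bounds the Schmidt rank across every cut. Now apply Step 1 to the rounded state. ∎

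## S8. Other lemmas

**Lemma 6.** *(Warren [21], in the form used in [19])* Any $N\ge\mu$ real polynomials of degree at most $d\ge1$ in $\mu$ variables realize at most $(8edN/\mu)^\mu$ sign vectors in $\{-,0,+\}^N$. In particular, for every $N\ge1$ they realize at most $(8edN)^\mu$.

**Lemma 7.** For $\beta\ge1$, each standard activation is within $2^{-\beta}$, uniformly on $\mathbb R$, of a piecewise polynomial with $O(\beta)$ pieces of degree $O(\beta)$.

*Proof.* ReLU needs no approximation. Each of the others is within $Ce^{-|x|/2}$ of an affine function on each half-line. Use those affine functions outside an interval of length $O(\beta)$.

Each of these activations is also analytic on the strip $|\operatorname{Im}z|\le1$, where $|\sigma(z)|\le C(1+|z|)$. Cut the remaining interval into unit pieces and expand about their midpoints. By Cauchy's estimate, truncation at degree $d$ has error $O(\beta2^{-d})$. ∎

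**Lemma 8.** *(Behrend [11])* Fix $r\ge2$. There are $m$ distinct nonnegative integers $a_j<m^{1+o(1)}$ such that $a_{j_1}+\dots+a_{j_{r-1}}=(r-1)a_{j_r}$ holds only when $j_1=\dots=j_r$.

*Proof.* Put $d=\lceil\sqrt{\log m}\rceil+2$ and $K=\lceil(dm)^{1/(d-2)}\rceil$. At least $K^d/(dK^2)\ge m$ vectors in $\{0,\dots,K-1\}^d$ have the same Euclidean norm. Read $m$ of them as integers in base $rK$. These integers are less than $(rK)^d=m^{1+o(1)}$.

Neither side of the equation produces carries, so the equation holds for the vectors as well. A point of a sphere is an average of points of that sphere only if all of them coincide. ∎
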